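# One Sensor Schedule Preserves the Observability Gramian of Every Linear System of Order $n$, up to a Nearly Linear Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor selection for an unknown linear system when only $p'$ of its $p$ sensors can be read at each step and no observable subset is known. We prove that a single periodic schedule, drawn at random without a model or data, serves all systems of order $n$ at once. With high probability, its observability Gramian matches $p'/p$ times that of the full sensor set, up to a factor $1\pm\varepsilon$ and a delay of $\widetilde O(np/(p'\varepsilon^2))$ steps. No stability, eigenvalue separation or conditioning is assumed. The same schedule preserves Kalman filtering accuracy in the same sense, provided that the disturbance seen by each sensor has an effective bandwidth of at most $\varepsilon^2/\mathrm{polylog}$ times that sensor's duty cycle. For fixed $\varepsilon$ and small duty cycles, the delay and the bandwidth restriction are both necessary for periodic schedules, up to logarithmic factors. As an application, a randomized polynomial-time algorithm uses noise-free input-output data to attain any fixed fraction below one of the best $\mathcal H_2$ or volumetric score, averaged over the phase of the schedule. It also guarantees a quantitative observability margin for every system of order $n$.

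## 1. Introduction

A cyber-physical system often carries more sensors than it can power or poll, so only $p'$ of its $p$ sensors are read at any step. When the dynamics are unknown, or may change after a fault, this choice must be made without a model. A poor choice can hide part of the state altogether.

Fotiadis and Vamvoudakis [1] showed how to select sensors by $\mathcal H_2$ and volumetric scores using input-output data alone. Their procedure needs an observable subset to be known and active while data are gathered, and the set it returns need not be observable. They leave polynomial-time selection with strict observability guarantees as an open problem.

For a fixed set of sensors, improving on a trivial guarantee is NP-hard (Proposition 1). We therefore let the active set vary in time, and ask for more than a rank condition: can one schedule, fixed in advance, collect its fair share of the information about *every* system? The obvious candidate, visiting the sensors in turn, can lose a factor exponential in the system order (Proposition 3).

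*Related Work:* Finding a smallest observable set is NP-hard even with a model [2]. For stable, controllable systems with sensors on state coordinates, [3] learns a set within a logarithmic factor of the smallest, without an initial observable set. Time-varying schedules can preserve observability or controllability [4], [5] and approximate Gramians [6], but these constructions use the model. The analysis of random schedules in [7] concerns the expected covariance of one given system. In continuous time, fractional duty cycles are realized by arbitrarily fast switching [8], which discrete time does not allow.

Guarantees that hold for a whole class of signals come from sampling theory. Random samples preserve the energy of all signals with concentrated discrete Fourier transforms [9], [10]. Off-grid frequencies are treated in [11]–[13], and [14] gives a sampling distribution that does not depend on the spectral prior. The works [11]–[14] concern undamped oscillations on a fixed window, and they may concentrate samples near its ends. A per-step budget rules this out, since every instant is the end of some window. Hankel completion [15] assumes incoherence, while [16] handles arbitrary linear recurrences that are fully observed. The Turán–Nazarov inequality [17] covers arbitrary exponents, at a cost exponential in their number.

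*Contributions:* Fix duty cycles $\rho_1,\dots,\rho_p$ and a period $\tau$, and draw the schedule at random. Our main result, Theorem 1, compares this schedule with running all sensors continuously, sensor $i$ being weighted by $\rho_i$. With probability at least $1-\delta$, the two agree up to accuracy $\varepsilon$ and delay $\tau$, simultaneously for all systems satisfying

$$
\frac n\tau+\beta_i\le \frac{\kappa\,\varepsilon^2\rho_i}{\log^6(\tau p/\delta)},\qquad i=1,\dots,p. \tag{1}
$$

Here $\kappa>0$ is an absolute constant, and $\beta_i$ is the effective bandwidth from the input to sensor $i$. For statements about Gramians, $\beta_i=0$, so only the order is restricted. To our knowledge, no earlier schedule has such a guarantee.

The main obstacle is growth. A response can be arbitrarily larger at the ends of a window than inside it, so an error term that is a small multiple of the total energy says nothing about observability. We eliminate that term through a localization principle for sequences of low Hankel rank (Lemma 5). Section 4 derives the consequences for estimation and solves the problem of [1] in time-shared form. Section 5 gives the lower bounds.

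*Notation:* Time intervals are finite intervals of integers, and $I^s$ is $I$ enlarged by $s$ steps on each side. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $z(\omega)=\exp(2\pi\sqrt{-1}\,\omega)$. The relation $X\lesssim Y$ means that $X$ is at most $Y$ times an absolute constant, independent of $\kappa$. The symbol $\widetilde O$ hides polylogarithmic factors.

## 2. Problem Formulation

### 2.1 System and Preliminaries

Consider the real system

$$
x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=c_ix(t),\quad i=1,\dots,p, \tag{2}
$$

with $x(t)\in\mathbb R^n$, $n\ge1$, and $u(t)\in\mathbb R^m$. The rows $c_i$ form the matrix $C$. The input is arbitrary and may be a disturbance. Systems of smaller order are included by padding with zeros.

A *schedule* assigns to each $t\in\mathbb Z$ a set $\gamma(t)$ of $p'$ sensors. *Duty cycles* are numbers $\rho_i\in(0,1]$ with $\sum_i\rho_i=p'$.

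### 2.2 Observability and Bandwidth Indices

For a trajectory of (2) and an interval $I$, define

$$
E_\gamma(I)=\sum_{t\in I}\sum_{i\in\gamma(t)}y_i(t)^2,\qquad
E_\rho(I)=\sum_{t\in I}\sum_{i=1}^p\rho_iy_i(t)^2,\qquad
U(I)=\sum_{t\in I}\|u(t)\|^2 .
$$

When $u=0$ and $I\subset[0,\infty)$, the first two are quadratic forms in $x(0)$. Their matrices are the observability Gramians $W_\gamma(I)$ and $W_\rho(I)$. The Gramian of all sensors is $W(I)=\sum_{t\in I}(CA^t)^{\mathrm T}CA^t$.

Let $G_i(z)=c_i(zI_n-A)^{-1}B$. The *effective bandwidth* of sensor $i$ is

$$
\beta_i=\int_0^1\min\{1,\;p'\|G_i(z(\omega))\|^2\}\,d\omega .
$$

It is defined for every $A$, stable or not, and it tends to zero as $B$ is scaled down. For stable $A$, it is at most $p'\|G_i\|_{\mathcal H_2}^2$.

### 2.3 Model-Free Sensor Scheduling

We say that $\gamma$ *emulates* $\rho$ on a system, with accuracy $\varepsilon$ and delay $\tau$, if

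$$
(1-\varepsilon)E_\rho(I)\le E_\gamma(I^\tau)+\varepsilon U(I^\tau), \tag{3}
$$

$$
E_\gamma(I)\le(1+\varepsilon)E_\rho(I^\tau)+\varepsilon U(I^\tau) \tag{4}
$$

for every interval $I$ and every trajectory on $I^\tau$, from any initial state. We seek one schedule with this property on as large a class of systems as possible.

## 3. Model-Free Emulation of Fixed Duty Cycles

The schedule is produced by systematic sampling.

> **Algorithm 1: Random Periodic Schedule**
>
> **Input:** duty cycles $\rho$ and a period $\tau\ge2$.
> 1. Partition $[0,p')$ into consecutive half-open segments of lengths $\rho_1,\dots,\rho_p$.
> 2. For $t=0,\dots,\tau-1$, draw $v_t$ independently and uniformly from $[0,1)$.
> 3. Put $i$ in $\gamma(t)$ if segment $i$ contains one of $v_t,v_t+1,\dots,v_t+p'-1$.
> 4. Extend $\gamma$ with period $\tau$.

Exactly $p'$ sensors are active at each step. Within any $\tau$ consecutive steps, sensor $i$ is read independently at each step with probability $\rho_i$.

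Throughout this section, $\varepsilon,\delta\in(0,1/2]$ and

$$
L=\log(\tau p/\delta),\qquad \theta=\varepsilon/6,\qquad D=\lceil 9\log_2\tau\rceil .
$$

We treat one sensor at a time and drop its index from $\rho_i,\beta_i,G_i$. Its output is $f$, and $\xi(t)\in\{0,1\}$ indicates whether it is read. For a real sequence $h$, put

$$
E_I(h)=\sum_{t\in I}h(t)^2,\qquad S_I(h)=\sum_{t\in I}\xi(t)h(t)^2,\qquad Q_I=U(I)/p' .
$$

### 3.1 Expressing Output Segments with Few Directions

The first lemma explains the left side of (1): it counts degrees of freedom per step.

**Lemma 1.** *For every $s\ge1$, there are a subspace $\mathcal V\subset\mathbb C^s$ and a matrix $R\in\mathbb C^{s\times sm}$ with*

$$
\dim\mathcal V\le n+s\beta,\qquad p'\|R\|_F^2\le s\beta,\qquad p'\|R\|^2\le1,
$$

*such that $\mathbf f-R\mathbf u\in\mathcal V$ whenever $\mathbf f$ and $\mathbf u$ stack the outputs and inputs of a trajectory over $s$ consecutive steps.*

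*Proof.* For $\omega\in[0,1/s)$, put $z_k=z(\omega+k/s)$, $0\le k<s$. The mean over $\omega$ of $\sum_k\min\{1,p'\|G(z_k)\|^2\}$ is $s\beta$. Fix an $\omega$ for which this sum is at most $s\beta$ and no $z_k$ is an eigenvalue of $A$.

The sequences $v_k(t)=s^{-1/2}z_k^t$, $0\le t<s$, are an orthonormal basis of $\mathbb C^s$. Expand the input segment as $\sum_kv_k(t)\hat u_k$. Then $\sum_kv_k(t)(z_kI_n-A)^{-1}B\hat u_k$ solves the state equation. Hence $\mathbf f$ differs from $\sum_kv_kG(z_k)\hat u_k$ by a complex free response.

Let $\mathcal V$ be spanned by the free responses and by those $v_k$ with $p'\|G(z_k)\|^2>1$. Let $R\mathbf u$ be the sum of $v_kG(z_k)\hat u_k$ over the remaining $k$. The nonzero singular values of $R$ are the nonzero $\|G(z_k)\|$ for these $k$, and the three bounds follow. ∎

### 3.2 Sampling the Energy of a Block

For $I=[t_0,t_0+\ell-1]$, define the Hankel matrix

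$$
H_I(h)=[\,h(s+t)\,],\qquad 0\le s<\ell,\quad t_0-\ell<t<t_0+\ell .
$$

It involves only instants of $I^\ell$. Each occurs at most $\ell$ times, and each instant of $I$ occurs exactly $\ell$ times. In particular, $\|H_I(h)\|_F^2\le\ell E_{I^\ell}(h)$.

The next lemma is the only probabilistic step. Its proof is a version of the chaining argument of [9], based on Maurey's empirical method. The passage from low rank to a small Fourier $L^1$ norm is in the spirit of [16].

**Lemma 2.** *There is a number $K\lesssim L^4/\theta$ such that, with probability at least $1-\delta$,*

$$
|S_I(h)-\rho E_I(h)|\le\theta\rho E_I(h)+K\,\|H_I(h)\|_*^2/\ell^2 \tag{5}
$$

*for every sensor, every interval $I$ of length $\ell\le\tau$, and every real sequence $h$.*

*Proof.* By homogeneity, assume $\|H_I(h)\|_*=\ell$. Take a singular value decomposition $H_I(h)=\sum_q\sigma_qa_qb_q^{\mathrm T}$. Summing along antidiagonals gives $h=\ell^{-1}\sum_q\sigma_q\,a_q*b_q$ on $I$. By the Cauchy–Schwarz inequality and Parseval's identity, the Fourier transform of each convolution $a_q*b_q$ has $L^1$ norm at most one. Thus, with time measured from the start of $I$, the restriction $h|_I$ is the mean of a random sinusoid $\cos 2\pi(\omega t+\vartheta)$. In particular, $|h|\le1$ on $I$.

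*Approximation.* Let $k_1=\lceil\log_2\tau\rceil$ and $1\le k\le k_1$. By Hoeffding's inequality, some average of $\lceil8\cdot4^k\log(4\tau)\rceil$ sinusoids is within $2^{-k-1}$ of $h$ throughout $I$. Rounding their parameters to multiples of $1/(32\tau^2)$ adds an error of at most $2^{-k-1}$. Move each entry of the result towards zero by $2^{-k}$, stopping at zero, and call the outcome $h_k$. Then

$$
|h_k|\le|h|,\qquad |h_k-h|\le2^{1-k}.
$$

Put $h_0=0$ and $\Delta_k=h_k^2-h_{k-1}^2$. Then $|\Delta_k|\le12\cdot2^{-k}|h|$. Moreover, $\Delta_k$ belongs to a finite family that does not depend on $h$ or on the schedule, and whose cardinality has logarithm $\lesssim4^kL^2$.

*Concentration.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. For independent centered variables $X_t$, it gives the self-normalized bound (see [18])

$$
\mathbb E\exp\Big(\lambda\sum_tX_t-\tfrac{\lambda^2}{2}\sum_t(X_t^2+\mathbb EX_t^2)\Big)\le1 .
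$$

Apply this to $X_t=\pm(\xi(t)-\rho)\Delta(t)$, for each member $\Delta$ of the $k$th family, with $\lambda=\lambda_k=\theta4^k/(288k_1)$. Note that $X_t^2+\mathbb EX_t^2\le(\xi(t)+2\rho)\Delta(t)^2$.

Use Markov's inequality and a union bound over signs, scales, family members, sensors, and the $\tau^2$ intervals modulo the period. With probability at least $1-\delta$, in all cases,

$$
\Big|\sum_{t\in I}(\xi(t)-\rho)\Delta_k(t)\Big|
\le\frac{\lambda_k}2\sum_{t\in I}(\xi(t)+2\rho)\Delta_k(t)^2+\frac{O(4^kL^2)}{\lambda_k}
\le\frac{\theta(S_I+2\rho E_I)}{4k_1}+O(L^3/\theta).
$$

Sum over $k$. The remainder $h^2-h_{k_1}^2$ is at most $4/\tau$ entrywise, so it contributes at most $4$. Hence

$$
|S_I-\rho E_I|\le\tfrac\theta4\big(3\rho E_I+|S_I-\rho E_I|\big)+O(L^4/\theta),
$$

which rearranges to (5). ∎

From now on, fix a schedule satisfying (5). The rest of the argument is deterministic. Since the error on one block involves its neighbors, we add blocks with geometrically decaying weights.

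**Lemma 3.** *Let $I_j$ be consecutive intervals of length $\ell\le\tau$, and write $E_j=E_{I_j}(h)$ and $S_j=S_{I_j}(h)$. Let $\mathcal J$ be an interval of indices. Put $w_j=2^{-\operatorname{dist}(j,\mathcal J)}$ if this distance is less than $D$, and $w_j=0$ otherwise. Suppose that, whenever $w_j>0$,*

$$
K\|H_{I_j}(h)\|_*^2/\ell^2\le\theta\rho(E_{j-1}+E_j+E_{j+1})+e_j. \tag{6}
$$

*If $E_\partial$ is the total energy of the two blocks at distance $D$ from $\mathcal J$, then*

$$
\Big|\sum_jw_jS_j-\rho\sum_jw_jE_j\Big|\le5\theta\rho\sum_jw_jE_j+2^{1-D}\theta\rho E_\partial+\sum_jw_je_j. \tag{7}
$$

*Proof.* Insert (6) in (5), multiply by $w_j$, and sum. The coefficient of $\theta\rho E_j$ is $w_{j-1}+2w_j+w_{j+1}$. It is at most $5w_j$ when $w_j>0$, and it equals $2^{1-D}$ at distance $D$. ∎

### 3.3 Localizing Signals of Arbitrary Growth

Nothing so far bounds $E_\partial$ in terms of the readings. To do so, we find a window on which the signal, divided by a suitable exponential, is polynomially bounded and has small approximate Hankel rank for the window's length. We first construct a convex envelope that touches $\log|f|$ frequently. The variational problem used for this also appears, for another purpose, in [19].

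**Lemma 4.** *Let $N\ge3$ be an integer, and let $F$ map the integers of $(-N,N)$ to $[-\infty,\infty)$, with $F(0)=0$. There are a real interval $J\subset[-N,N]$ of length at least $N/2$ and a convex piecewise affine function $\varphi\ge0$ on $J$ such that:*

1. *$F\le\varphi$ at the integers in the interior of $J$;*
2. *the closed middle half of every maximal affine piece of $\varphi$ contains a contact, that is, an integer where $F=\varphi$.*

*Proof.* Call a function on the real interval $[0,N]$ admissible if it is continuous, convex, nondecreasing, and at least $F$ at $0,\dots,N-1$. We minimize its integral.

Every admissible function dominates the maximum of its right tangents at these integers. It therefore suffices to consider functions $\max_t\{a_t+b_t(x-t)\}$ with $a_t\ge\max\{0,F(t)\}$ and $b_t\ge0$, all of which are admissible. The integral is continuous in these parameters and is at least $a_t+b_t/2$ for each $t$. So a piecewise affine minimizer $\varphi\ge0$ exists.

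Let $P$ be a maximal affine piece, with affine function $\lambda$. Let $\psi$ be the maximum of the affine functions of the other pieces, or $-\infty$ if there are none. For a continuous convex $h$, put $\varphi_s=\max\{\psi,\lambda+sh\}$. We have $\lambda>\psi$ in the interior of $P$ and $\lambda<\psi$ outside $P$. Dominated convergence gives

$$
\lim_{s\downarrow0}\frac1s\int_0^N(\varphi_s-\varphi)=\int_Ph .
$$

Suppose that $P$ has positive slope and no contact in its closed middle half. Let $x_0$ be its midpoint and $|P|$ its length. Take $h(x)=|x-x_0|-b$, with $b$ so slightly larger than $|P|/4$ that $h\ge0$ at every contact. Then $\varphi_s$ is admissible for small $s>0$, while $\int_Ph=|P|^2/4-b|P|<0$. This contradicts minimality.

Only the first piece can be flat. Denote the flat piece by $[0,b_+]$, with $b_+=0$ if there is none. If $b_+>0$, there is a contact in $[0,b_+/2]$. Otherwise $h(x)=x-b$, with $b$ slightly larger than $b_+/2$, gives the same contradiction.

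If $b_+\le N/2$, take $J=[b_+,N]$. If not, repeat the construction for $F(-t)$, obtaining a flat piece of length $b_-$. If $b_-\le N/2$, reflect the result.

It remains to treat $b_+,b_->N/2$. Of the two contacts found in the flat pieces, let $t_0$ have the larger value of $F$. Then $t_0\in[-b_-/2,b_+/2]$, and $F\le F(t_0)$ on the integers of $(-b_-,b_+)$. Take $J=[t_0-N/4,t_0+N/4]\subset(-b_-,b_+)$ and $\varphi\equiv F(t_0)\ge0$. ∎

The next lemma is the central step. Where the envelope bends, a rescaled Hankel matrix splits into nearly decoupled diagonal blocks, and these blocks must share its rank. Rapid bending forces short windows, but it lowers their rank in proportion.

**Lemma 5.** *Let $N\ge3$ be an integer, and let $f$ be a real sequence on the integers of $(-N,N)$ with $|f(0)|=1$. Suppose that, for each parity class $X$ of these integers, the matrix $[f((x+x')/2)]_{x,x'\in X}$ is entrywise within $N^{-4}$ of a complex matrix of rank at most $k_0$.*

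*Then there are an integer $t_\star$, a radius $r>0$ with $[t_\star-r,t_\star+r]\subset(-N,N)$, an affine function $\lambda$, and an integer $k$ with*

$$
1\le k\lesssim k_0\,r\log N/N,
$$

*such that $g=e^{-\lambda}f$ has the following properties:*

1. *$|g(t_\star)|=1$, and $|g(t)|\le N^2\min\{1,|f(t)|\}$ for $|t-t_\star|\le r$;*
2. *the matrix $[g(t_\star+s+t)]_{|s|,|t|\le r/2}$ has at most $k$ singular values larger than $2/N$.*

*Proof.* Apply Lemma 4 to $F=\log|f|$, and put $\Gamma=2\log N$. For $x\le x'$ in $J$, define

$$
\Theta(x,x')=\varphi(x)+\varphi(x')-2\varphi\Big(\frac{x+x'}2\Big)=\sum_{x<v<x'}\mu(v)\min\{v-x,\;x'-v\}, \tag{8}
$$

where $v$ runs over the kinks of $\varphi$ and $\mu(v)\ge0$ is the jump of the slope at $v$.

*Step 1: a radius for each piece.* For each piece $P$, let $\lambda_P$ be its affine function and $t_P$ a contact in its middle half. Let $r_P$ be the largest number such that

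$$
[t_P-r_P,t_P+r_P]\subset J,\qquad \Theta(t_P-r_P,t_P+r_P)\le\Gamma .
$$

Then $r_P\ge|P|/4$, so every point of $P$ is within $3r_P$ of $t_P$. The function $\varphi-\lambda_P$ is convex, nonnegative, and zero at $t_P$. Consequently,

$$
0\le\varphi(x)-\lambda_P(x)\le\Gamma\qquad\text{for }|x-t_P|\le r_P. \tag{9}
$$

*Step 2: many separated pieces of one scale.* The $t_P$ are distinct integers, so there are at most $2|J|$ pieces. Those with $r_P\le1/16$ therefore have total length at most $|J|/2$. The others fall into $O(\log N)$ dyadic classes $r<r_P\le2r$. Fix a class of total length $\gtrsim N/\log N$.

Among its contacts $t_P$, choose a maximal family with mutual distances at least $11r$. Every piece of the class lies within $17r$ of a chosen contact. Hence the family has $\gtrsim N/(r\log N)$ members.

Retain the first, third, fifth, and subsequent alternate members, in increasing order. Among these, retain the integers of the more frequent parity. We obtain contacts $t_1<\dots<t_M$, with affine functions $\lambda_1,\dots,\lambda_M$, where

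$$
M\gtrsim N/(r\log N).
$$

Put $X_j=\{t_j+2s:s\in\mathbb Z,\ |s|\le r/2\}$. These sets are disjoint, have the same parity, and lie in the interior of $J$.

*Step 3: decoupling.* Let $x\in X_j$ and $x'\in X_{j'}$, with $j<j'$. Between $t_j$ and $t_{j'}$ lies a discarded contact $t_P$ of the maximal family, at distance at least $11r$ from both. Its radius $r_P\le2r$ is not limited by the ends of $J$, so $\Theta(t_P-r_P,t_P+r_P)=\Gamma$.

Every kink within $r_P$ of $t_P$ is at distance at least $8r\ge4r_P$ from both $x$ and $x'$. By (8), $\Theta(x,x')\ge4\Gamma$. Together with (9), this gives

$$
\Big|f\Big(\frac{x+x'}2\Big)\Big|\,e^{-\lambda_j(x)/2-\lambda_{j'}(x')/2}\le e^{-\Theta(x,x')/2+\Gamma}\le N^{-2}. \tag{10}
$$

*Step 4: sharing the rank.* Restrict $[f((x+x')/2)]$ to $\bigcup_jX_j$. Multiply the row and the column of each $x\in X_j$ by $e^{-\lambda_j(x)/2}$. Since $\varphi\ge0$, (9) shows that these factors are at most $N$. The rescaled matrix is therefore entrywise within $N^{-2}$ of a matrix of rank at most $k_0$.

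By (10), deleting its off-diagonal blocks changes each entry by at most $N^{-2}$. It has at most $N$ rows. Its block diagonal part is thus within $2/N$, in spectral norm, of a matrix of rank at most $k_0$. So the $M$ diagonal blocks together have at most $k_0$ singular values larger than $2/N$.

Choose a block $j$ with the fewest such values, say $k\le k_0/M$. Put $t_\star=t_j$ and $\lambda=\lambda_j$. This block is exactly the matrix in item 2. Item 1 follows from the contact property, (9), and $\max\{F,0\}\le\varphi$. Finally, the block contains an entry of modulus one, so $k\ge1$. ∎

### 3.4 Emulation for All Systems at Once

Assume now that (1) holds, and write $d=n/\tau+\beta$. Since $d\ge1/\tau$,

$$
KL^2d\lesssim\kappa\theta\rho,\qquad \tau\ge 1/d\ge L^6/\kappa,\qquad K/\tau\lesssim\kappa\rho. \tag{11}
$$

We take $\kappa$ small enough for the finitely many comparisons below. The localization lemma yields a Remez-type bound whose loss is polynomial in the window length, whatever the eigenvalues are.

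**Lemma 6.** *Assume (1) and (5). Let $N=\lfloor\tau/2\rfloor$ and $I=[t-N+1,t+N-1]$. Every trajectory on $I$ satisfies*

$$
\rho f(t)^2\le N^8\big(S_I(f)+\rho Q_I\big).
$$

*Proof.* The claim is immediate if $f(t)^2\le N^8Q_I$. Otherwise, shift time and rescale the trajectory so that $t=0$, $|f(0)|=1$ and $Q_I<N^{-8}$.

Each column of the parity matrices in Lemma 5 is an output segment inside $I$, of length at most $N$. By Lemma 1, the columns of each matrix are within $\sqrt{Q_I}\le N^{-4}$ of a common subspace of dimension at most $n+N\beta\le\tau d$. Lemma 5 therefore provides $t_\star,r,g,k$ with $1\le k\lesssim drL$.

In particular, $r\gtrsim1/(dL)\ge L^5/\kappa$. Hence $\ell=\lfloor r/(2D+2)\rfloor$ satisfies $\ell\gtrsim r/L$, and $k/\ell\lesssim dL^2$. By (11), we may assume $2Kk/\ell\le\theta\rho$.

Take $I_j=t_\star+j\ell+[0,\ell-1]$ and $\mathcal J=\{0\}$. For $|j|<D$, the matrix $H_{I_j}(g)$ is a submatrix of the one in item 2 of Lemma 5. It has $\ell$ rows and at most $k$ singular values above $2/N$, so

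$$
\|H_{I_j}(g)\|_*\le\sqrt k\,\|H_{I_j}(g)\|_F+2\ell/N .
$$

Thus (6) holds for $g$ with $e_j=8K/N^2$. Also $E_0\ge1$, $\sum_jw_j\le3$, and $E_\partial\le2\ell N^4\le N^5$. Using $\theta\le1/12$ and (11), inequality (7) gives

$$
\sum_jw_jS_{I_j}(g)\ge(1-5\theta)\rho-2^{1-D}\rho N^5-24K/N^2\ge\rho/2 .
$$

On these blocks, $|f|\ge N^{-2}|g|$. Therefore $S_I(f)\ge\rho N^{-4}/2\ge\rho N^{-8}$. ∎

The factor $2^{-D}$ in (7) can now absorb the boundary term.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Fix duty cycles $\rho$, an integer $\tau\ge2$, and $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the schedule of Algorithm 1 emulates $\rho$, with accuracy $\varepsilon$ and delay $\tau$, simultaneously on all systems (2) that satisfy (1).*

*Proof.* Work on the event of Lemma 2. Fix a system satisfying (1), an interval $I$, a trajectory on $\Omega=I^\tau$, and one sensor.

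Partition time into blocks $I_j$ of length $\ell=\lfloor\tau/(2D+2)\rfloor\gtrsim\tau/L$. Let $\mathcal J$ index the blocks that meet $I$. All blocks at distance at most $D$ from $\mathcal J$ lie within $\tau/2$ steps of $I$.

Apply Lemma 1 with $s=\ell$, and let $\Pi$ be the orthogonal projector onto $\mathcal V$. For $w_j>0$, the columns of $H=H_{I_j}(f)$ are output segments. Let $\mathbf U$ have the corresponding input segments as its columns. Then $H=\Pi H+(I_\ell-\Pi)R\mathbf U$, so

$$
\|H\|_*\le\sqrt{n+\ell\beta}\,\|H\|_F+\|R\|_F\|\mathbf U\|_F .
$$

Since $\|\mathbf U\|_F^2\le\ell p'Q_{I_j^\ell}$, it follows that

$$
\|H\|_*^2/\ell^2\le2(n/\ell+\beta)E_{I_j^\ell}+2\beta Q_{I_j^\ell}\lesssim dL\,\big(E_{I_j^\ell}+Q_{I_j^\ell}\big).
$$

By (11), condition (6) holds with $e_j=\theta\rho Q_{I_j^\ell}$. Moreover, $\sum_jw_je_j\le3\theta\rho Q_\Omega$.

The weights equal one on the blocks meeting $I$ and vanish on the two boundary blocks. The upper half of (7) therefore gives

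$$
S_I\le(1+5\theta)\rho E_\Omega+3\theta\rho Q_\Omega. \tag{12}
$$

For the lower half, apply Lemma 6 at each of the $2\ell$ instants of the boundary blocks. All the windows involved lie in $\Omega$. Since $4\ell N^8\le\tau^9\le2^D$,

$$
2^{1-D}\rho E_\partial\le S_\Omega+\rho Q_\Omega .
$$

Now (7) gives $(1-5\theta)\rho E_I\le(1+\theta)S_\Omega+4\theta\rho Q_\Omega$, and hence

$$
(1-6\theta)\rho E_I\le S_\Omega+4\theta\rho Q_\Omega. \tag{13}
$$

Sum (12) and (13) over the sensors. Because $\sum_i\rho_iQ_\Omega=U(\Omega)$ and $6\theta=\varepsilon$, we obtain (4) and (3). ∎

**Remark 1.** The system and its trajectory may be chosen after the schedule is revealed. The guarantee therefore survives any fault or attack that changes the matrices, on every window where the new system is time-invariant and satisfies (1).

## 4. Data-Driven Sensor Selection

### 4.1 Consequences for Estimation

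In this subsection, the schedule has the property in Theorem 1, and $I\subset[\tau,\infty)$.

**Corollary 1.** *Suppose that $n/\tau\le\kappa\varepsilon^2\min_i\rho_i/L^6$. Then every pair $(A,C)$ of order $n$ satisfies*

$$
W_\gamma(I^\tau)\succeq(1-\varepsilon)W_\rho(I),\qquad W_\gamma(I)\preceq(1+\varepsilon)W_\rho(I^\tau).
$$

*Proof.* Apply Theorem 1 with $B=0$ and $u=0$. ∎

For $\rho_i=p'/p$, the required delay is $\widetilde O(np/(p'\varepsilon^2))$. Replacing $A$ by $aA$ covers Gramians discounted as in [1].

Next, let $x(0)$ be Gaussian, and let $u$ be standard white Gaussian noise independent of it. Let $P_\gamma(t\mid I)$ be the error covariance of $x(t)$ given the scheduled readings on $I$, each corrupted by independent Gaussian noise of variance one. Let $P_\rho(t\mid I)$ be the covariance when all sensors are read throughout $I$, with noise variances $1/\rho_i$.

**Corollary 2.** *For every system satisfying (1), every prior covariance, and every $t\ge0$,*

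$$
P_\gamma(t\mid I^\tau)\preceq(1-\varepsilon)^{-1}P_\rho(t\mid I),\qquad P_\rho(t\mid I^\tau)\preceq(1+\varepsilon)P_\gamma(t\mid I).
$$

*Proof.* After removing its mean, the trajectory on a long enough finite horizon is a linear function of a standard Gaussian vector $\zeta$. This vector collects the whitened initial state and the inputs, so $U(I^\tau)\le\|\zeta\|^2$.

The posterior precisions of $\zeta$ are the quadratic forms $\|\zeta\|^2+E_\gamma$ and $\|\zeta\|^2+E_\rho$. By (3),

$$
(1-\varepsilon)\big(\|\zeta\|^2+E_\rho(I)\big)\le\|\zeta\|^2+E_\gamma(I^\tau).
$$

Invert these forms and apply the linear map $\zeta\mapsto x(t)$. The second claim follows from (4) in the same way. ∎

Uniformity over systems also matters for data-driven methods, because the readings must rule out every wrong model. The next result needs no observable subset of sensors.

**Corollary 3.** *Let two systems be driven by the same input, produced by an autonomous linear generator, such as a sum of sinusoids. Suppose that the three orders add up to a number $n$ as in Corollary 1. If the outputs $y$ and $y'$ both fit the scheduled readings on $I^\tau$ with total squared error at most $\sigma^2$, then*

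$$
\sum_{t\in I}\sum_{i=1}^p\rho_i\big(y_i(t)-y_i'(t)\big)^2\le\frac{4\sigma^2}{1-\varepsilon}.
$$

*Proof.* The difference $y-y'$ is a free response of order $n$, and its scheduled energy is at most $4\sigma^2$. Apply (3) with $B=0$ and $u=0$. ∎

### 4.2 Selection with a Strict Observability Guarantee

The scores of [1] are built from the matrices

$$
M_i=\sum_{k\ge0}\alpha_k(c_iA^kB)^{\mathrm T}c_iA^kB .
$$

For a finite horizon $T$, $\alpha_k$ is one when $k<T$ and zero otherwise. For the discounted score, $\alpha_k=a^{2k}$, with $aA$ stable. A fixed set $S$ has score $\Phi(\sum_{i\in S}M_i)$. The choice $\Phi=\operatorname{tr}$ gives the $\mathcal H_2$ score, and $\Phi=\det^{1/m}$ gives the volumetric score in homogeneous form.

For a periodic schedule, we average over the instant at which the impulse is applied, as is customary for periodic systems. If sensor $i$ is read during a fraction $\nu_i$ of the period, the averaged matrix is $M_\gamma=\sum_i\nu_iM_i$, and the score is $\Phi(M_\gamma)$.

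> **Algorithm 2: Data-Driven Selection with an Observability Margin**
>
> **Input:** an order bound $n$, and $\eta,\varepsilon,\delta\in(0,1/2]$.
> 1. Cover the sensors by $\lceil p/p'\rceil$ groups of size $p'$. Read each group for $2n(m+1)$ steps, numbered from zero. At step $2nj-1$, apply the $j$th unit vector as input, for $j=1,\dots,m$. Apply zero input otherwise. Compute the $M_i$.
> 2. Maximize $\Phi(\sum_i\rho_i^\star M_i)$ over $\rho^\star\in[0,1]^p$ with $\sum_i\rho^\star_i=p'$.
> 3. Set $\rho_i=(1-\eta)\rho_i^\star+\eta p'/p$.
> 4. Run Algorithm 1 with the least $\tau\ge2$ such that $n/\tau\le\kappa\varepsilon^2\eta p'/(pL^6)$.

**Theorem 2.** *With probability at least $1-\delta$, the schedule of Algorithm 2 has both of the following properties.*

1. *Whichever feasible $\rho^\star$ Steps 1 and 2 return, every pair $(A,C)$ of order $n$ satisfies*
$$
W_\gamma(I^\tau)\succeq(1-\varepsilon)\,\eta\,\frac{p'}p\,W(I)\qquad\text{for all intervals }I\subset[\tau,\infty).
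$$
*If the pair is observable, the inputs and exact readings in any window of $2\tau+n$ steps determine the state at its end. If $A$ is also invertible, they determine the state at its start.*

2. *If the data of Step 1 are noise-free and Step 2 is solved exactly, then*
$$
\Phi(M_\gamma)\ge(1-\varepsilon)(1-\eta)\max_{|S|=p'}\Phi\Big(\sum_{i\in S}M_i\Big),
$$
*where the maximum includes unobservable sets.*

*Proof.* The matrix inequality follows from Corollary 1 and $\rho_i\ge\eta p'/p$. Write a window of $2\tau+n$ steps as $I^\tau$, with $|I|=n$. Two trajectories with the same inputs and readings there differ by a free response. By (3), all outputs of that response vanish on $I$. Observability makes its state zero from the start of $I$ onwards. If $A$ is invertible, its state is zero throughout the window.

For item 2, we first check Step 1. A sequence satisfying a linear recurrence of order at most $n$ is determined by its first $2n$ terms, and the Berlekamp–Massey algorithm recovers it in polynomially many arithmetic operations [20]. The first $2n$ readings of sensor $i$ thus determine its free response.

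For $j=1,\dots,m$, consider the $2n$ readings that follow the $j$th impulse. Subtracting the responses already determined leaves the $j$th entries of $c_iA^kB$, $0\le k<2n$. These determine that entire impulse response. A finite sum or a Lyapunov equation then gives $M_i$.

Apply (3) to a constant output on sensor $i$ alone, and let $|I|\to\infty$. This shows that $\nu_i\ge(1-\varepsilon)\rho_i\ge(1-\varepsilon)(1-\eta)\rho_i^\star$. The function $\Phi$ is monotone and homogeneous of degree one, and the indicator of every $S$ is feasible in Step 2. The claim follows. ∎

**Remark 2.** The trade-off in Theorem 2 is nearly the best possible when $p'\ll p$. Suppose that $p'$ sensors have $\mathcal H_2$ score one and the others have score zero. A periodic schedule attaining a fraction $1-\eta$ of the optimum has $\nu_i\le\eta p'/(p-p')$ for some $i$. A constant output on that sensor caps the constant in item 1 at this value.

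### 4.3 Computational Complexity

Step 1 takes polynomially many arithmetic operations in the dimensions and, for a finite horizon, in $T$. Step 2 is a sort for the trace. For the determinant, it is a standard concave maximization, and any relative error in solving it carries over to item 2. Step 4 takes $O(p\tau)$ operations, with $\tau=\widetilde O(np/(p'\eta\varepsilon^2))$.

A fixed set admits no comparable guarantee. Suppose, as in [1], that an observable set of $r_0<p'$ sensors is known. Keeping it and adding the best $p'-r_0$ other sensors attains a fraction $1-r_0/p'$ of the optimal $\mathcal H_2$ score. A variant of the covering reduction in [2] shows that this cannot be improved.

**Proposition 1.** *Fix $r_0\ge1$ and $T=1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an observable set of $p'$ sensors with more than a fraction $1-r_0/p'$ of the best positive score of such a set. This holds even when the model and an observable set of size $r_0$ are given.*

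*Proof.* Take a set cover instance with a universe $\mathcal U$ of at least two elements, budget $p'>r_0$, and at least $p'$ nonempty sets. Index the states by $\mathcal U\times\{1,\dots,r_0\}$. Let $A$ be diagonal with distinct entries, and let $B$ be the all-ones column. A sensor set is observable exactly when its supports cover all states.

The $j$th known sensor has support $\mathcal U\times\{j\}$ and entries summing to zero, so its score is zero. Each set $Z$ of the instance gives a sensor with support $Z\times\{1,\dots,r_0\}$ and equal entries summing to one, so its score is one.

If a cover of size $p'$ exists, the optimum is $p'$. Otherwise, every observable set of $p'$ sensors contains all the known sensors and scores at most $p'-r_0$. The algorithm would distinguish these cases. ∎

## 5. Limits of Sensor Scheduling

Both terms on the left of (1) are needed. The second plays the role of Landau's density condition [21].

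**Proposition 2.** *Let $\varepsilon\le1/2$.*

1. *If a schedule, periodic or not, satisfies (3) on all systems of order $n$ with $B=0$, then $\tau\ge n(p-p')/(2p')$.*
2. *Suppose that a periodic schedule reads sensor $i$ during at most a fraction $2\rho_i$ of its period, as (4) requires for constant outputs. Let $k=\lceil\log_2(2p'/\rho_i)\rceil$, and assume $4k\rho_i\le1$. Then (3) fails, for every delay, on a system of order $k$ with $\beta_i\le64k\rho_i$ and all other bandwidths zero.*

*Proof.* For item 1, let sensor $i$ be off at time $t$. Suppose it is read fewer than $n$ times in $[t-\tau,t+\tau]$. Some polynomial of degree less than $n$ vanishes at these instants but not at $t$. Assigning this free response to sensor $i$, and zero to the others, violates (3) for $I=\{t\}$. So each of the $p-p'$ inactive sensors is read at least $n$ times in the other $2\tau$ steps.

For item 2, the sensor is off during some run of at least $1/(2\rho_i)-1\ge1/(4\rho_i)$ steps. Put

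$$
\ell=\lfloor1/(4k\rho_i)\rfloor\ge1/(8k\rho_i),\qquad G_i(z)=\frac{(4/\ell)^k}{(z-1)^k},
$$

and let all other outputs vanish. Starting from rest, apply a shift of the input with transform $(1-z^{-\ell})^k$. Its energy is $\binom{2k}{k}\le4^k$.

The output occupies at most $k\ell\le1/(4\rho_i)$ consecutive steps, which we place inside the unread run. Its entries sum to $4^k$. By the Cauchy–Schwarz inequality, $E_\rho\ge4\rho_i^216^k\ge4\cdot4^k$, whereas $E_\gamma=0$. Thus (3) fails.

Finally, $p'\le4^k$ and $|z(\omega)-1|\ge4|\omega|$ for $|\omega|\le1/2$. Hence

$$
\beta_i\le\int_{\mathbb R}\min\Big\{1,\Big(\frac2{\ell|\omega|}\Big)^{2k}\Big\}\,d\omega\le\frac8\ell\le64k\rho_i. \qquad ∎
$$

The irregularity of the schedule also matters. Cycling through $s$ groups of sensors should ideally collect a share $1/s$ of the energy. For large $n$, no dwell time comes close to this.

**Proposition 3.** *Suppose that a sensor is read only during $\ell$ consecutive steps of each period of length $s\ell$, where $s\ge3$. For every $\ell$, there is a nonzero free response of order at most $n$, with $A$ orthogonal, of which at most a fraction $3^{1-n}$ of the energy is read in each period.*

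*Proof.* Let $t_0$ be the center of a reading block, and put

$$
f(t)=\sin^{n-1}\Big(\frac{\pi(t-t_0)}{s\ell}\Big).
$$

This is a real sum of at most $n$ exponentials with bases on the unit circle, and $f^2$ has period $s\ell$. At the $\ell$ reading instants, $|f|\le\sin^{n-1}(\pi/(2s))$. At the $\ell$ instants nearest $t_0+s\ell/2$, $|f|\ge\cos^{n-1}(\pi/(2s))$. The fraction read is therefore at most $\tan^{2n-2}(\pi/(2s))\le3^{1-n}$. ∎

## 6. Conclusion

One random periodic schedule realizes prescribed duty cycles for the observability Gramians of all linear systems of a given order, with a delay nearly linear in that order. Under a bandwidth condition, it does the same for Kalman error covariances. Data are then needed only to choose the duty cycles, and errors in the data cannot destroy the observability margin of Algorithm 2.

We have not optimized $\kappa$, the power of the logarithm, or the dependence on $\varepsilon$. The construction is randomized, and we give no efficient test that a particular draw is good. An explicit or certifiable schedule with nearly linear delay remains to be found.
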